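\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A counting proof of asymptotic normality for the gamma tail statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwashita and Klar [A gamma tail statistic and its asymptotics. arXiv:2306.07577, 2023] estimated a tail function $g$ by a ratio of $U$-statistics, and deduced its asymptotic normality from Hoeffding's limit theorem and the delta method. We give a direct proof, which consists of clearing the denominator and counting indices. It quotes only the method of moments and needs no non-degeneracy assumption. Separately, we show that the characterization of the gamma family stated in the same article does not hold: $g$ is also constant for some other distributions.
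\end{abstract}

\section{Introduction} \label{sec1}

Let $X,X_1,X_2,\ldots$ be positive, independent and identically distributed (i.i.d.) random variables with density $f$. For a threshold $d\geq 0$ with $\nu_d=P(X_1+X_2>d)>0$, put
\[
g(d)= \Ex \left[ \frac{|X_1-X_2|}{X_1+X_2} \,\Big|\, X_1+X_2>d \right].
\]
This function, due to \citet{AL}, measures how unevenly a large sum is divided between its two summands. They used it to separate log-concave from log-convex tails, and estimated it by splitting the sample into disjoint pairs.

\citet{IK} proposed an estimator $\hat g_n(d)$ which uses all pairs. Their main theorem (Theorem~5 there) says that $\hat g_n(d)$ is asymptotically normal; their efficiency comparisons and confidence intervals rest on it. To prove it, they quote the joint limit theorem for $U$-statistics \citep{Ho,Lee} and apply the delta method. \citet{Kl} treats a Pareto tail statistic in the same way.

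We prove the theorem without either tool. Each tail probability of $\hat g_n(d)$ is \emph{exactly} a tail probability of one double sum, and the limiting moments of this sum follow from a short count. Both ideas are classical. Clearing the denominator of a ratio goes back to \citet{Ge} and \citet{Fi}, and \citet{Hu} handles monotone estimating equations by the same inversion. Moment counts for bounded double sums were used by \citet{No}, among others. The point of this note is that, in combination, they leave no remainder term and no random denominator to deal with.

Sec.~\ref{sec2} concerns the other principal claim of \citet{IK}, that only gamma distributions have constant $g$. This claim is false, and a counterexample is constructed in Appendix~\ref{app}. The limit theorem is stated and proved in Sec.~\ref{sec3}, which uses neither Sec.~\ref{sec2} nor the appendix.

\section{Distributions with constant function \texorpdfstring{\boldmath $g$}{g}} \label{sec2}

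Proposition~1 of \citet{IK} has two parts. The first says that, for independent positive $X$ and $Y$, the function $d\mapsto\Ex[(X-Y)/(X+Y)\,|\,X+Y>d]$ is constant precisely when both are gamma variables with a common scale. The second says that $g$ is constant precisely when $X$ is a gamma variable. In both parts, necessity fails.

\begin{proposition} \label{prop-g}
\begin{enumerate}
\item[a)] For a gamma distribution with shape parameter $\alpha$, the function $g$ has the constant value $2^{1-2\alpha}/(\alpha\,\mathrm{B}(\alpha,\alpha))$, where $\mathrm{B}$ is the beta function.
\item[b)] For every $f$, one has $\Ex[(X_1-X_2)/(X_1+X_2)\,|\,X_1+X_2>d]=0$ whenever $\nu_d>0$.
\item[c)] There is a positive continuous density on $(0,\infty)$ which is not a gamma density and for which $g$ is constant.
\end{enumerate}
\end{proposition}

\begin{proof}
The variables $S=X_1+X_2$ and $V=X_1/S$ have joint density
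\begin{equation} \label{joint}
s\,f(su)\,f(s(1-u)), \qquad s>0,\ 0<u<1,
\end{equation}
and $g(d)=\Ex[\,|2V-1|\mid S>d\,]$. In the gamma case, (\ref{joint}) factorizes, and
\[
g(d)=\frac{2}{\mathrm{B}(\alpha,\alpha)}\int_0^{1/2}(1-2u)\,(u(1-u))^{\alpha-1}\,du
=\frac{2\cdot 4^{-\alpha}}{\alpha\,\mathrm{B}(\alpha,\alpha)}.
\]
Part b) follows by interchanging $X_1$ and $X_2$. Part c) is proved in Appendix~\ref{app}.
\end{proof}

\begin{remark}
Part a) is in \citet{IK}. Their argument for the converse treats a constant conditional mean as equivalent to independence, which is what the theorem of \citet{Lu} requires. The error does not affect their limit theorem. Moreover, the density in c) is a small oscillating perturbation of a gamma density, so it does not speak against plotting $\hat g_n$ as an exploratory tool.
\end{remark}

\section{Asymptotic behaviour of the estimator of \texorpdfstring{\boldmath $g(d)$}{g(d)}} \label{sec3}

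\subsection{The estimator and its limit distribution}

Fix $d$ with $\nu_d>0$. Since $X_1\neq X_2$ almost surely, $g(d)>0$. Let
\[
h^{(1)}(x,y)=\frac{|x-y|}{x+y}\,\ind(x+y>d), \qquad h^{(2)}(x,y)=\ind(x+y>d).
\]
These kernels have means $g(d)\nu_d$ and $\nu_d$. The estimator is
\[
\hat g_n(d)=\frac{U_n^{(1)}}{U_n^{(2)}}, \qquad\text{where }\
U_n^{(l)}=\frac{1}{n(n-1)}\sum_{1\leq i\neq j\leq n}h^{(l)}(X_i,X_j).
\]
We read $0/0$ as $0$. This choice has no effect on the limit, because $P(U_n^{(2)}=0)\leq(1-\nu_d)^{\lfloor n/2\rfloor}$. Write $\psi^{(l)}=h^{(l)}-\Ex h^{(l)}(X_1,X_2)$ and $\psi_1^{(l)}(x)=\Ex\psi^{(l)}(x,X)$ for $l=1,2$, and set
\[
\eta_1^{(l)}(d)=\Ex\big[\psi_1^{(l)}(X)^2\big], \qquad
\eta_1^{(1,2)}(d)=\Ex\big[\psi_1^{(1)}(X)\,\psi_1^{(2)}(X)\big].
\]
The following is Theorem~5 of \citet{IK}, without their assumption that $\eta_1^{(1)}(d)$ and $\eta_1^{(2)}(d)$ are positive. As usual, $N(0,0)$ is the point mass at $0$.

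\begin{theorem} \label{main}
If $\nu_d>0$, then
\[
\sqrt{n\nu_d}\,\big(\hat g_n(d)-g(d)\big)\cd N(0,\sigma_d^2),
\]
where
\[
\sigma_d^2=\frac{4}{\nu_d}\Big(\eta_1^{(1)}(d)-2g(d)\,\eta_1^{(1,2)}(d)+g^2(d)\,\eta_1^{(2)}(d)\Big).
\]
\end{theorem}

We use the method of moments \citep[Section~30]{Bi}: if $\sigma\geq0$ and $\Ex W_n^k$ tends to $0$ for every odd $k$ and to $(k-1)!!\,\sigma^k$ for every even $k$, then $W_n\cd N(0,\sigma^2)$. Here $(k-1)!!=1\cdot3\cdots(k-1)$ is the number of ways to divide $k$ objects into couples.

\begin{proof}
\emph{Clearing the denominator.} Fix $t\in\mathbb{R}$, and let $n$ be so large that $\gamma_n=g(d)+t/\sqrt{n\nu_d}$ is positive. Put
\[
Y_{ij}=\frac{\psi^{(1)}(X_i,X_j)-\gamma_n\psi^{(2)}(X_i,X_j)}{\sqrt{\nu_d}}, \qquad
W_n=\frac{1}{\sqrt n\,(n-1)}\sum_{i\neq j}Y_{ij}.
\]
Then $W_n-t=\sqrt{n/\nu_d}\,\big(U_n^{(1)}-\gamma_nU_n^{(2)}\big)$, and therefore
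\begin{equation} \label{exact}
\sqrt{n\nu_d}\,\big(\hat g_n(d)-g(d)\big)>t \quad\Longleftrightarrow\quad W_n>t.
\end{equation}
(If $U_n^{(2)}=0$, both sides are false.) So it suffices to show that $W_n\cd N(0,\sigma_d^2)$ for each fixed $t$. The variables $Y_{ij}=Y_{ji}$ are centred and bounded uniformly in $n$. Since $\gamma_n\to g(d)$, integrating first over $X_2$ and $X_3$ gives $4\,\Ex[Y_{12}Y_{13}]\to\sigma_d^2$.

\smallskip
\emph{Counting indices.} Expand $\Ex W_n^k$, and group the terms $\Ex[Y_{i_1j_1}\cdots Y_{i_kj_k}]$ by their pattern, that is, by which of the $2k$ positions hold equal indices. There are finitely many patterns. One with $v$ distinct indices accounts for $n(n-1)\cdots(n-v+1)$ equal terms, so it contributes $(1+o(1))\,n^{v-3k/2}$ times their common value.

If some factor shares no index with another factor, this value is $0$ by independence. Otherwise, give a position the weight $1/m$ if its index occurs $m$ times. The weights add up to $v$, and each factor carries weight at most $1+1/2$. Hence $v\leq 3k/2$, and only the patterns with equality matter in the limit.

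Equality means that each factor has one index to itself and shares the other with exactly one further factor. The factors then form independent couples, each distributed as $(Y_{12},Y_{13})$. For odd $k$ this is impossible, so $\Ex W_n^k\to0$. For even $k$, such a pattern is specified by the division into couples and by the position of the shared index in each factor. Thus
\[
\Ex W_n^k=(k-1)!!\;2^k\,\big(\Ex[Y_{12}Y_{13}]\big)^{k/2}+o(1)\longrightarrow (k-1)!!\;\sigma_d^k. \qedhere
\]
\end{proof}

\subsection{Comparison with the earlier argument}

The derivation in \citet{IK} is brief because the work is contained in the quoted theorem on $U$-statistics. Written out, it has four stages: projecting both statistics onto sums of independent variables, bounding the projection errors, applying the bivariate central limit theorem, and linearizing the quotient. The standard shortcut is to work with the single kernel $h^{(1)}-g(d)h^{(2)}$. This still takes a projection, an error bound and the central limit theorem, followed by a law of large numbers for $U_n^{(2)}$ and Slutsky's lemma.

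None of these steps occurs above. The equivalence (\ref{exact}) is exact, so even the consistency of the denominator is not needed, and one count yields both the normal law and its variance. The quoted method of moments is a general convergence criterion, which involves neither sums nor independence.

What makes this possible is that the kernels are bounded, whatever $f$ may be. We do not reprove Hoeffding's theorem for general square integrable kernels. On the other hand, replacing $\ind(x+y>d)$ by $\ind(\min(x,y)>d)$ changes nothing in the proof, so it also gives Theorem~6 of \citet{Kl}.

\appendix
\section{Proof of Proposition \ref{prop-g} c)} \label{app}

We multiply a gamma density by a periodic function of $\log x$ and solve for its Fourier coefficients. As in the usual treatment of a Hopf bifurcation, the equation for the first harmonic is met by adjusting two parameters, here the shape and the frequency. We use Schauder's theorem \citep{Sch}: a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point.

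Let $\alpha=2+\delta$ with $0<\delta\leq1$, and let $0\leq c\leq1$ and $\omega\geq1$. For $j,k\in\mathbb{Z}$, define
\[
w(u)=\big(|2u-1|-c\big)(u(1-u))^{\alpha-1}, \qquad
m_{j,k}=\int_0^1w(u)\,u^{\ii j\omega}(1-u)^{\ii k\omega}\,du.
\]
Then $m_{j,k}=m_{k,j}=\overline{m_{-j,-k}}$ and $|m_{j,k}|\leq1$.

\begin{proposition} \label{est}
The following estimates hold with absolute implied constants.
\begin{enumerate}
\item[a)] If $jk\neq0$, then $m_{j,k}=O\big(k^2/(\delta j^2)\big)$.
\item[b)] For $n\geq1$, put $z=\ii n\omega$, $D_n=4^{\alpha-1}2^zz^2$ and $\rho_n=D_nm_{n,0}-1$. Then
\[
\rho_n=A\,2^zz^{-\delta}+O(1/\omega), \qquad\text{where } A=4^{\alpha-1}(1-c)\,\Gamma(\alpha).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
a) The function $\phi(u)=w(u)(1-u)^{\ii k\omega}$ is continuous, and $\phi$ and $\phi'$ vanish at $0$ and $1$. At $1/2$, the derivative has a jump of modulus at most $1$. Elsewhere, $\phi''(u)=O\big(k^2\omega^2(u(1-u))^{\delta-1}\big)$. So $\phi'$ has total variation $O(k^2\omega^2/\delta)$. The claim follows, since two integrations by parts give
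\[
m_{j,k}=\frac{1}{(1+\ii j\omega)(2+\ii j\omega)}\int_0^1u^{2+\ii j\omega}\,d\phi'(u).
\]

b) From $|2u-1|=1-2(1-u)+2\max(1-2u,0)$ we get
\[
m_{n,0}=(1-c)\,\mathrm{B}(\alpha+z,\alpha)-2\,\mathrm{B}(\alpha+z,\alpha+1)
+\int_0^{1/2}\chi(u)\,u^{\alpha-1+z}\,du,
\]
where $\chi(u)=2(1-2u)(1-u)^{\alpha-1}$. By Stirling's formula, $\mathrm{B}(\alpha+z,\beta)=\Gamma(\beta)z^{-\beta}(1+O(1/|z|))$, uniformly for $2\leq\alpha,\beta\leq4$. The function $\chi$ is smooth on $[0,1/2]$, with $\chi(1/2)=0$ and $\chi'(1/2)=-2^{3-\alpha}$. Integrating the last term by parts three times, we obtain
\[
m_{n,0}=(1-c)\,\Gamma(\alpha)z^{-\alpha}+4^{1-\alpha}2^{-z}z^{-2}+O(|z|^{-3}).
\]
Now multiply by $D_n$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-g} c)]
\emph{The candidates.} Let $N$ be a large integer, $\eps=N^{-4}$, and
\[
K=\Big\{(\zeta,a_2,a_3,\ldots):\ |\zeta|\leq\tfrac12,\ \ \sum_{k\geq2}k^2|a_k|\leq\eps\Big\}.
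\]
This is a compact convex subset of the complex space $\ell^1$, on which convergence in norm is the same as coordinatewise convergence. All estimates below refer to $N\to\infty$ and are uniform on $K$. Given a point of $K$, put $a_0=1$, $a_1=\eps$, $a_{-k}=\overline{a_k}$, and
\[
\delta=\frac{\log(5/2)+\operatorname{Re}\zeta}{\log N}, \qquad
\omega=\frac{(2N+1)\pi-\operatorname{Im}\zeta}{\log2}.
\]
Thus $\delta$ is positive and of exact order $1/\log N$, and $\omega$ is of exact order $N$. With $\alpha=2+\delta$ and a normalizing constant $C$, let
\[
f(x)=C\,x^{\alpha-1}e^{-x}p(x), \qquad p(x)=\sum_{k\in\mathbb{Z}}a_kx^{\ii k\omega}.
\]
The function $p$ is real and continuous, satisfies $|p-1|\leq4\eps<1$, and is not constant because $a_1\neq0$. So $f$ is a positive continuous density. It is not a gamma density, since a function $x^ae^{bx}$ which is bounded away from $0$ and $\infty$ on $(0,\infty)$ is constant.

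\smallskip
\emph{The equations.} By (\ref{joint}) and absolute convergence,
\[
\nu_d\,(g(d)-c)=C^2\int_d^\infty s^{2\alpha-1}e^{-s}\sum_{n\in\mathbb{Z}}E_ns^{\ii n\omega}\,ds,
\qquad E_n=\sum_{j+k=n}m_{j,k}a_ja_k.
\]
As $E_{-n}=\overline{E_n}$, it is enough to achieve $E_n=0$ for all $n\geq0$.

We have $E_0=\int_0^1w(u)q(u)\,du$, where $q(u)=\sum_j|a_j|^2(u/(1-u))^{\ii j\omega}$ is real and equals $1+O(\eps^2)$. Hence $E_0=0$ if we choose
\[
c=\frac{\int_0^1|2u-1|\,(u(1-u))^{\alpha-1}q(u)\,du}{\int_0^1(u(1-u))^{\alpha-1}q(u)\,du}\in(0,1).
\]
This makes $c$ a continuous function on $K$. Since $\alpha\to2$, we have $c\to3/8$ and $A\to5/2$. Further, $2^{\ii\omega}=-e^{-\ii\operatorname{Im}\zeta}$ and $(\ii\omega)^{-\delta}=\frac25e^{-\operatorname{Re}\zeta}+o(1)$. So Proposition~\ref{est}~b) yields
\begin{equation} \label{rho1}
\rho_1=-e^{-\zeta}+o(1).
\end{equation}

For $n\geq1$, separating the two terms with $jk=0$ gives
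\begin{equation} \label{En}
\tfrac12D_nE_n=(1+\rho_n)a_n+b_n, \qquad
b_n=\tfrac12D_n\sum_{j+k=n,\ jk\neq0}m_{j,k}a_ja_k.
\end{equation}
In this sum $n\leq2\max(|j|,|k|)$, so $n^4m_{j,k}=O(j^2k^2/\delta)$ by Proposition~\ref{est}~a) and symmetry. Also, $|D_n|\leq16n^2\omega^2$ and $\sum_{j\neq0}j^2|a_j|\leq4\eps$. Thus $\sum_{n\geq1}n^2|b_n|=O(\omega^2\eps^2/\delta)$, and for large $N$
\begin{equation} \label{bn}
\sum_{n\geq1}n^2|b_n|\leq\eps/N.
\end{equation}

\smallskip
\emph{The fixed point.} Let $\tilde\rho_n$ be the point nearest to $\rho_n$ in the closed disc with centre $0$ and radius $1-N^{-1/2}$. Define a map on $K$ by
\[
\zeta^*=\zeta-(1+\rho_1)-b_1/\eps, \qquad a_n^*=-\tilde\rho_na_n-b_n \quad(n\geq2).
\]
For large $N$ it takes values in $K$, because (\ref{rho1}) and (\ref{bn}) give
\begin{align*}
|\zeta^*|&\leq|e^{-\zeta}-1+\zeta|+o(1)\leq e^{1/2}-\tfrac32+o(1)<\tfrac12,\\
\sum_{n\geq2}n^2|a_n^*|&\leq(1-N^{-1/2})\,\eps+\eps/N\leq\eps.
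\end{align*}
Each coordinate of the map is continuous by dominated convergence, so the map is continuous. By Schauder's theorem, it has a fixed point.

At this point $(1+\rho_1)\eps+b_1=0$. Hence $E_1=0$, and $|\rho_1|\leq1+1/N$ by (\ref{bn}). For all $n\geq2$, Proposition~\ref{est}~b) now shows that
\[
|\rho_n|\leq2^{-\delta}|\rho_1|+O(1/N)\leq2^{-\delta}+O(1/N)\leq1-N^{-1/2}
\]
when $N$ is large, since $1-2^{-\delta}$ is of exact order $1/\log N$. Therefore $\tilde\rho_n=\rho_n$, and by (\ref{En}) the equation $a_n^*=a_n$ says that $E_n=0$. All $E_n$ vanish, and so $g(d)=c$ for every $d\geq0$.
\end{proof}

\end{document}
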